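# Survivable Multicommodity Flow with Sharing Classes: EXP-Completeness and a √m Threshold for Limited Path Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Todimala and Ramamurthy model shared path protection by partitioning the backup paths on each edge into classes whose primary paths are pairwise disjoint. Their algorithms use a limited list of candidate path pairs, and they state that the fractional problem is NP-complete without this limit. We study the unlimited problem under their sharing rule, in directed networks with $m$ edges. A solution chooses its paths and classes, and may split the flow of a path pair among classes.**

**We prove that this fractional problem is EXP-complete with four commodities, so it has no polynomial time algorithm. Approximating its value within $m^{1/2-\epsilon}$ is PSPACE-hard. We also construct networks in which every list of at most $2^{m^{\gamma}}$ path pairs, for some $\gamma=\gamma(\epsilon)>0$, loses a factor $m^{1/2-\epsilon}$. The exponent $1/2$ is optimal, because some list of $2m^2$ pairs always comes within $4\sqrt m$. The same networks give an integrality gap of $m^{1/2-\epsilon}$ with all capacities at least $2^{m^{\gamma}}$.**

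Keywords: Multicommodity Flow, Shared Path Protection, Hardness of Approximation, Network Design.

## I. Introduction

Fractional multicommodity flow problems have optimal solutions with few paths, and they admit fast approximation schemes [2]. They are therefore a common starting point for network design. Under shared path protection, every primary path also needs a disjoint secondary path. Secondary paths may share capacity if their primaries cannot fail together.

Two sharing rules are in use [4]. Under the *pooled rule*, an edge reserves the largest load that any single failure sends to it. Under the *class rule*, spare capacity is assigned before the failure, and secondary paths assigned to the same capacity must have pairwise disjoint primaries. The class rule describes networks with preassigned backup channels, such as those in [3].

The authors in [1] use the class rule to formulate survivable maximum multicommodity flow (SMMF), survivable maximum concurrent flow (SMCF) and a version with a cost bound (MC-SMCF). Their guarantees are relative to a given list of candidate path pairs. They state, without proof, that the fractional problems over all paths are NP-complete and hard to approximate. This leaves open how hard it is to remove the list, and how much flow a list loses.

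The closest hardness results concern other models. For the pooled rule, the authors in [5] prove that the pricing problem is NP-hard. NP-hardness results for related fractional design problems appear in [6] and are surveyed in [7]. Maximum reroutable flow is NP-hard and has a 2-approximation [8]. Maximum robust flow is $\mathrm{P}^{\mathrm{NP}[\log]}$-hard when the number of failures is part of the input [9]. We know of no earlier lower bound beyond NP for fractional shared path protection. Under the pooled rule the problem is in NP, since its linear program has only $m^2$ constraints.

In this work we prove the following for the class rule in directed networks, as formalized in Section II. The complexity bounds concern the optimal *value*, so they are not caused by the length of the output.

- Approximation within $m^{1/2-\epsilon}$ is PSPACE-hard (Theorem 1). Approximation within $1+\epsilon$ is possible in polynomial space (Theorem 3).
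- The exact problem is EXP-complete with four commodities (Theorem 2). It is therefore not in NP unless NP = EXP.
- Lists of polynomial length can lose a factor $\sqrt m/\mathrm{polylog}\,m$, and lists of length $2^{m^\gamma}$ can lose $m^{1/2-\epsilon}$, however they are chosen (Theorem 4). A loss of at most $4\sqrt m$ is always attainable with $2m^2$ pairs (Theorem 5).
- Very large capacities do not close the integrality gap (Corollary 1).

In our networks a primary path spells out steps of a computation, and two secondary paths can share a bottleneck only if their primaries spell matching words. A large flow must then represent all the branches of the computation.

Several ingredients come from earlier work. Controlling one directed path by another goes back to [12], and encoding conflicts by crossings is used in [13]. Exponentially large linear programs are related to PSPACE in the study of no-signaling provers, through interactive proofs [10] and parallel algorithms [11]. We follow both ideas. We also use a code of the type in [14], the standard proof of the Johnson bound, and the division into long and short paths from wavelength assignment [15].

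Section II defines the problem. Sections III and IV build the networks. Section V proves the complexity bounds, Section VI treats limited lists, and Section VII treats integrality. Section VIII concludes.

## II. Survivable Flows with Sharing Classes

### A. Plans

Let $G$ be a directed graph with $m$ edges, positive rational capacities $c(e)$ and commodities $(s_i,t_i)$. A *path pair* $P=(p,q)$ consists of edge-disjoint simple paths from some $s_i$ to $t_i$. The path $p$ is its primary and $q$ is its secondary.

A *plan* consists of a finite list $\Gamma$ of path pairs, a weight $w(P)>0$ for each entry, and a partition $\Pi(\Psi_e)$ of $\Psi_e=\{(p,q)\in\Gamma:e\in q\}$ for each edge $e$. The parts are called *classes*. The primaries in a class must be pairwise edge-disjoint. With $b(Q)=\max_{P\in Q}w(P)$, we require

$$\forall e:\quad \sum_{P:\,e\in p}w(P)+\sum_{Q\in\Pi(\Psi_e)}b(Q)\le c(e).$$

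The *value* of the plan is $\sum_P w(P)$, and OPT is the largest value of a plan. For a fixed list and fixed partitions, this is the formulation $\mathcal P_{SMMF}$ of [1], where the partitions are to have as few classes as possible.

A pair may occur several times in the list. This allows its flow to be split among classes. Theorems 1 and 4 also hold if repetition is forbidden.

### B. Arc-chain Formulation over All Paths

Let $P$ range over all path pairs. For each $e$, let $Q$ range over all sets of pairs with pairwise disjoint primaries whose secondaries contain $e$. Consider the following program in nonnegative variables.

$$\begin{aligned}&\text{Maximize }\textstyle\sum_P w(P)\\ &\forall e:\ \textstyle\sum_{P:\,e\in p}w(P)+\sum_Q b(e,Q)\le c(e)\\ &\forall P,\ \forall e\in q:\ w(P)\le\textstyle\sum_{Q\ni P}b(e,Q)\end{aligned}\tag{1}$$

*Lemma 1:* The optimum of (1) equals OPT and can be computed in exponential time.

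*Proof:* Merging the repeated entries of a plan gives a solution of (1). Conversely, take a rational optimum of (1) with common denominator $M$. List each $P$ exactly $Mw(P)$ times, with weight $1/M$. On edge $e$, open $Mb(e,Q)$ classes for each $Q$, and place the copies of $P$ in distinct classes opened for sets containing $P$. This gives a plan. Each $Q$ has at most $m$ members, so (1) has exponential size. ■

## III. Framework for Encoding Routes by Path Pairs

We first describe an abstract routing problem, and then realize it by a network in which all paths are allowed.

### A. Schemes

A *scheme* has $K\ge2$ commodities $r$, in a fixed order. It consists of the following.

- Disjoint layered digraphs $H_r$ with a common number of layers. Arcs go from one layer to the next. The first and last layers of each $H_r$ are single nodes.
- A set of *conflicts*. Each is a pair of nodes from the same layer and different graphs $H_r$.
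- A nonempty set of *bottlenecks*. Each is a nonempty set of nodes from one layer, with at most one node from each $H_r$.

A *route* is a path from the first to the last node of some $H_r$. It *needs* every bottleneck that it meets. Two routes are *compatible* if their commodities differ and no node of one conflicts with a node of the other.

### B. The Network of a Scheme

We create a sequence of groups of nodes. For each layer in turn, we create a group with a node $\alpha^-$ for each node $\alpha$ of the layer. It is followed by one group, called a *block*, for each conflict and each bottleneck in the layer, and then by a group of nodes $\alpha^+$. Let the blocks be $B_1,\dots,B_M$ in order. We add *checkpoints* $z_0,\dots,z_M$, which belong to no group.

If $B_j$ represents a conflict, it has a node $\mu$ and, for each of the two conflicting nodes $\alpha$, nodes $\alpha^{in}$ and $\alpha^{out}$. For each of the two we add the arcs

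$$\alpha^{in}\to\mu\to\alpha^{out},\qquad z_j\to\alpha^{out}\to\alpha^{in}\to z_{j-1}.$$

The path $\alpha^{in},\mu,\alpha^{out}$ is the *segment* of $\alpha$ in this block.

If $B_j$ represents a bottleneck $\Lambda=\{\alpha_1,\dots,\alpha_l\}$, listed in commodity order, it has nodes $g_1,\dots,g_l,v_\Lambda$. We add the arcs

$$z_j\to g_1\to\dots\to g_l\to z_{j-1},\qquad z_j\to v_\Lambda\to z_{j-1}.$$

The segment of $\alpha_i$ is the node $g_i$.

For each $\alpha$, we join $\alpha^-$, the segments of $\alpha$ in order, and $\alpha^+$ into a path, the *lane* of $\alpha$. Each arc $\alpha\beta$ of the scheme gives an arc $\alpha^+\to\beta^-$. The source $s_r$ has two arcs, to $z_M$ and to the start of the first lane of $H_r$. The sink $t_r$ has two arcs, from $z_0$ and from the end of the last lane of $H_r$.

The nodes $v_\Lambda$ have capacity 1, and $z_0,z_M$ have capacity $K$. All other nonterminal nodes and all arcs have capacity $K^2$. Finally, we split each nonterminal node into an edge of its capacity. Source-sink paths are then edge-disjoint exactly when they share no nonterminal node before the splitting, so we continue to speak of nodes.

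### C. The Analysis

Call a path pair *regular* if its primary avoids $z_0$ and $z_M$.

*Lemma 2:*

(a) The primary of a regular pair follows the lanes of a route. Its secondary contains $v_\Lambda$ for every bottleneck $\Lambda$ that the route needs.

(b) Every route arises from a regular pair whose secondary contains no other node $v_\Lambda$.

(c) The primaries of two regular pairs are disjoint if and only if their routes are compatible.

*Proof:* (a) The two paths use different arcs at $s_r$ and at $t_r$. Hence $q$ starts through $z_M$ and ends through $z_0$, while $p$ starts and ends in lanes of $H_r$.

No arc goes from a group to an earlier group. Consider the groups after $B_j$ (all groups if $j=0$), together with $z_{j+1},\dots,z_M$. Every arc leaving this set ends at $z_j$ or at a sink. Thus $q$ visits $z_M,z_{M-1},\dots,z_0$ in this order. Between $z_j$ and $z_{j-1}$ it stays in $B_j$, since it could not return after leaving. It follows that $p$ contains no checkpoint.

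In the block of a conflict $\{\alpha,\beta\}$, the path $q$ begins with, say, $\alpha^{out},\alpha^{in}$. If $p$ enters this block, it must use $\beta^{in},\mu,\beta^{out}$ and stay in its lane. In a bottleneck block, $p$ can change lanes only by moving to a later commodity. Since $p$ starts and ends with commodity $r$, it never does so. Hence $p$ follows a route. If the route needs $\Lambda$, then $p$ occupies some $g_i$ of that block, and $q$ must use $v_\Lambda$.

(b) In each conflict block, send $q$ through $\alpha^{out},\alpha^{in}$ for a node $\alpha$ that is not on the route. In each bottleneck block, use $v_\Lambda$ if the route needs $\Lambda$, and use the chain otherwise.

(c) Primaries of the same commodity share their first lane. Distinct lanes meet exactly at the nodes $\mu$ of conflicts. ■

*Lemma 3:* In every plan the irregular pairs have total weight at most $2K$, and the value is at most $K^2$. If the value is $K^2$, then all pairs are regular.

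*Proof:* The first claim follows from the capacities of $z_0$ and $z_M$. Every pair uses $z_M$ in one of its paths. Let $f$ be the primary flow there. A class at $z_M$ has at most one member of each commodity, since the primaries of its members start in first lanes. The value is therefore at most $f+K(K-f)$. This is at most $K^2$, with equality only if $f=0$. The same argument applies to $z_0$. ■

## IV. The Comparison Network

### A. The Construction

A *program* of width $W$ for a relation $R\subseteq\{0,1\}^\ell\times\{0,1\}^\ell$ is a layered digraph with $\ell$ layers of at most $W$ nodes. Each node is labeled by a pair of bits. The paths from the first layer to the last must spell exactly the pairs of words in $R$.

Fix $\kappa\ge1$, a finite field $\mathbb F$, and an ordered set $D\subseteq\mathbb F$ of $\kappa+1$ *directions*. The commodities are the $K=|\mathbb F|^\kappa$ vectors $r\in\mathbb F^\kappa$. Each has a relation $R_r$ with a program of length $\ell$ and width $W$. Between its first and last nodes, $H_r$ has two parts.

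1) For each $d\in D$ there is a layer of nodes $(r,a)$, with $a\in\mathbb F^\kappa$. A route chooses its *offset* $a$ freely and keeps it through these layers. For $u\in\mathbb F^\kappa$, the bottleneck $\Lambda(d,u)$ consists of the nodes $(r,a)$ of layer $d$ with $a+dr=u$.

2) For each *level* $i=\kappa,\kappa-1,\dots,1$ in turn, and for each two directions $d_1<d_2$, there is a *pass* $(i,d_1,d_2)$. It contains a copy of the program for $R_r$ for each index $\bar a\in\mathbb F^i$. Every node in the last layer of a copy has arcs to all first-layer nodes of one copy in the next pass, namely the copy whose index is a prefix of its own. A route with offset $a$ enters copy $a$ of the first pass.

There are $N=\kappa^2(\kappa+1)/2$ passes. At level $i$ a route uses the copies with index $a_{\le i}=(a_1,\dots,a_i)$. In pass $(i,d_1,d_2)$ it spells some $(x,y)\in R_r$. We call $x$ its *$d_1$-word* and $y$ its *$d_2$-word* in this pass. The choices in different passes are independent.

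Take two nodes in the same layer of pass $(i,d_1,d_2)$, one in copy $\bar a$ of $H_r$ and one in copy $\bar a'$ of $H_{r'}$. They conflict if $r$ and $r'$ first differ at coordinate $i$ and, for some $d\in\{d_1,d_2\}$,

$$\bar a+d\,r_{\le i}=\bar a'+d\,r'_{\le i}\tag{2}$$

holds and the two nodes give different bits to the $d$-word. There are no other conflicts.

At level $i$ there are $K|\mathbb F|^i$ choices of $(r,\bar a)$. For each, there are at most $|\mathbb F|^{\kappa-i+1}$ choices of $r'$, and then at most two of $\bar a'$. A layer thus has at most $2K^2|\mathbb F|W^2$ conflicts, and the network satisfies

$$K^2\le m=O(K^2|\mathbb F|\kappa^3\ell W^2).\tag{3}$$

Forgetting the offset one coordinate at a time is what keeps the size near $K^2$.

### B. The Analysis

*Lemma 4:* Suppose that two routes need $\Lambda(d,u)$ and that their commodities first differ at coordinate $i$. They are compatible if and only if they have the same $d$-word in each of the $\kappa$ passes of level $i$ that involve $d$.

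*Proof:* The routes can conflict only at level $i$. Since $a+dr=a'+dr'$, equation (2) holds for $d$. For $d'\ne d$, coordinate $i$ of $(a+d'r)-(a'+d'r')$ is $(d'-d)(r_i-r'_i)\ne0$. So (2) fails for $d'$. ■

*Lemma 5:* Suppose that there are a finite nonempty set $\Omega$, a map $\xi:\Omega\to\{0,1\}^\ell$ and permutations $\tau_r$ of $\Omega$ such that $(\xi(\omega),\xi(\tau_r\omega))\in R_r$ for all $r,\omega$. Then some plan routes $K$ units of each commodity. If $\xi$ is injective, the plan repeats no pair.

*Proof:* For each $r$, each $a$ and each assignment of an element $\omega\in\Omega$ to every pass, choose a route that spells $(\xi(\omega),\xi(\tau_r\omega))$ in that pass. List its pair from Lemma 2(b), with weight $|\Omega|^{-N}$. Each commodity receives $K$ units.

Fix $\Lambda(d,u)$. For each $r$, exactly one offset needs it. Give each entry that needs it a *key* in $\Omega^N$. The component of the key for pass $(i,d_1,d_2)$ is $\tau_r\omega$ if $d=d_2$, and $\omega$ otherwise. Each key occurs exactly once for each commodity. Entries with equal keys have equal $d$-words, so by Lemmas 2 and 4 they form a class. These $|\Omega|^N$ classes reserve a total of 1.

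At $z_0$ and $z_M$, use the classes of the $K$ bottlenecks of one direction. They reserve a total of $K$. Elsewhere use singleton classes, which give a load of at most $K^2$. ■

At the nodes of capacity 1 or $K$, all these classes have the largest possible size $K$. Since the weights are equal, this list also attains value $K^2$ with *any* partitions into the fewest classes, as prescribed in [1].

*Lemma 6:* Let $L\ge1$, and let each word $x$ have sets $A_1(x),A_2(x)$ of at most $L$ commodities. Suppose that $r\in A_1(x)\cup A_2(y)$ whenever a regular pair of commodity $r$ in a plan spells $(x,y)$ in some pass. Then the plan has value at most $2K+\kappa(\kappa+1)KL$.

*Proof:* Restrict each class at $v_\Lambda$ to the regular pairs that need $\Lambda$, and discard empty classes. Every regular entry lies in one restricted class for each direction.

Let $Q$ be a restricted class of direction $d$ with at least two members. Their commodities are distinct. Define the level of $Q$ as the first coordinate $i$ on which these commodities are not all equal. By Lemma 4, two members that differ at coordinate $i$ have the same $d$-words at level $i$. Two members that agree at coordinate $i$ can both be compared with a third that does not. So all members have the same $\kappa$ such words.

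For each of these words $x$, *mark* in $Q$ the members whose commodity lies in $A_1(x)$ if $d$ is the first direction of the pass, and in $A_2(x)$ if it is the second. Also mark the member of every singleton class. Each class has at most $\kappa L$ marked members.

Every regular entry is marked in some class. Indeed, if none of its $\kappa+1$ classes is a singleton, then two of them have the same level $i$. Let their directions be $d_1<d_2$. The hypothesis for pass $(i,d_1,d_2)$ marks the entry in one of the two.

The regular entries therefore weigh at most $\kappa L\sum_Q b(Q)$. There are $(\kappa+1)K$ bottlenecks of capacity 1, so $\sum_Qb(Q)\le(\kappa+1)K$. Lemma 3 bounds the remaining weight. ■

### C. Transition Systems

A *system* is a pair $S=(S_0,S_1)$ of binary relations on $\{0,1\}^n$. Their elements are called *steps*.

The system is *balanced* if there are a finite nonempty set $\Omega$, a map $\xi:\Omega\to\{0,1\}^n$ and permutations $\tau_0,\tau_1$ of $\Omega$ with $(\xi(\omega),\xi(\tau_h\omega))\in S_h$ for all $\omega$ and $h$.

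For $0<\delta\le1$, it is *$\delta$-draining* if there are functions $\phi,\phi_0,\phi_1:\{0,1\}^n\to[-1,1]$ with

$$\tfrac12(\phi_0+\phi_1)\le\phi-\delta,\qquad \phi(y)\le\phi_h(x)\ \text{ for all }(x,y)\in S_h.\tag{4}$$

Given programs of width $W$ for $S_0$ and $S_1$, we define a network $G(S,\delta,\kappa)$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\kappa+1$ elements. Then $|\mathbb F|\le2\kappa$ and $\kappa\le\log_2K$. Identify $\Sigma=\{0,1\}\times\{+,-\}$ with $GF(4)$, and put $\eta=\delta^2/32$.

We give each commodity a codeword $\sigma(r)\in\Sigma^J$. Let $\mathbb E$ be the smallest extension of $GF(4)$ with at least $(\log_2K)/\eta$ elements. Assign to the commodities distinct polynomials $f_r$ over $GF(2)$ of degree less than $\log_2K$. The positions of the code are the pairs $(u,v)\in\mathbb E^2$, and the symbol at $(u,v)$ is $\mathrm{Tr}_{\mathbb E/GF(4)}(vf_r(u))$.

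Two of the polynomials agree on at most an $\eta$ fraction of the $u$. For any other $u$, the symbols agree for exactly a quarter of the $v$. So distinct codewords agree in at most $(1/4+\eta)J$ positions, and $J=O(\delta^{-4}\log^2K)$.

Let $R_r$ consist of the pairs $(x_1\cdots x_J,\ y_1\cdots y_J)$, with $x_j,y_j\in\{0,1\}^n$, such that for every $j$,

$$(x_j,y_j)\in S_h\ \text{ if }\sigma_j(r)=(h,+),\qquad (y_j,x_j)\in S_h\ \text{ if }\sigma_j(r)=(h,-).\tag{5}$$

Concatenating $J$ programs gives a program for $R_r$. Let $G(S,\delta,\kappa)$ be the comparison network of these relations. By (3), it has $K^2\,\mathrm{poly}(n,W,1/\delta,\log K)$ edges. It can be built in time polynomial in this bound. A plan *uses* the steps (5) that its regular pairs spell.

*Lemma 7:* In $G(S,\delta,\kappa)$ the following hold.

(a) If $S$ is balanced, then $\mathrm{OPT}=K^2$.

(b) If the steps used by a plan all belong to a $\delta$-draining system, then the plan has value at most $66\kappa^2K/\delta^2$.

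*Proof:* (a) Apply Lemma 5 to $\Omega^J$, acting on coordinate $j$ by $\tau_h$ if $\sigma_j(r)=(h,+)$ and by $\tau_h^{-1}$ if $\sigma_j(r)=(h,-)$. Lemma 3 gives the upper bound.

(b) For words $x,y$, define $g_x,g'_y\in[-1,1]^{J\times\Sigma}$ by

$$\begin{aligned}g_x(j,(h,+))&=\phi_h(x_j),& g_x(j,(h,-))&=-\phi(x_j),\\ g'_y(j,(h,+))&=-\phi(y_j),& g'_y(j,(h,-))&=\phi_h(y_j).\end{aligned}$$

Let $A_1(x)=\{r:\sum_jg_x(j,\sigma_j(r))\ge0\}$, and define $A_2(y)$ in the same way from $g'_y$. If commodity $r$ spells $(x,y)$ in the plan, then (4) and (5) give $g_x(j,\sigma_j(r))+g'_y(j,\sigma_j(r))\ge0$ for every $j$. Hence $r\in A_1(x)\cup A_2(y)$.

We bound the size of $A=A_1(x)$. The argument for $A_2(y)$ is identical. Put $\chi_r(j,s)=\mathbf 1[\sigma_j(r)=s]-1/4$. Then $\|\chi_r\|^2\le J$, and $\langle\chi_r,\chi_{r'}\rangle\le\eta J$ for $r\ne r'$. By (4), the average of $g_x(j,\cdot)$ is at most $-\delta/2$ for each $j$. So $\langle g_x,\chi_r\rangle\ge\delta J/2$ for $r\in A$. The Cauchy–Schwarz inequality gives

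$$\frac{|A|\delta J}{2}\le\|g_x\|\,\Big\|\sum_{r\in A}\chi_r\Big\|\le2J\sqrt{|A|+\eta|A|^2}.$$

Thus $|A|\le32/\delta^2$, and Lemma 6 completes the proof. ■

## V. Complexity of the SMMF Problem

A *game machine* is a one-tape Turing machine that receives a coin bit at each step, after which a prover selects one of the permitted moves. At least one move is always permitted, and halting configurations repeat. We use two standard results.

- Every language in PSPACE has a game machine that halts within polynomially many steps $T$, with the following property. On members, some strategy is accepted for all coin sequences. On nonmembers, every strategy is accepted with probability at most $1/2$ under uniform coins [16], [17].
- Every language in EXP has a game machine that uses polynomial space and halts within $T=2^{\mathrm{poly}}$ steps. An input is a member exactly when some strategy is accepted for all coin sequences. This is the theorem that alternating polynomial space equals EXP [18].

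Configurations are encoded as strings of a fixed polynomial length, and $C_0$ is the initial one.

### A. Hardness of Approximation

*Theorem 1:* For every fixed $0<\epsilon<1/2$, approximating OPT within $m^{1/2-\epsilon}$ in directed networks is PSPACE-hard, even with integer capacities at most $m$.

*Proof:* Fix a language in PSPACE, its game machine, and an input of length $l$. The words of our system encode triples $(t,\zeta,C)$, where $0\le t\le T$, $\zeta\in\{0,1\}^T$ and $C$ is a configuration. The relation $S_h$ has two kinds of steps.

- For $t<T$, it has the steps $(t,\zeta,C)\to(t+1,\zeta',C')$. Here $\zeta'$ is $\zeta$ with $h$ added modulo 2 to bit $t+1$, and $C'$ is a permitted successor of $C$ on coin $\zeta'_{t+1}$.
- For accepting $C$, it has the *resets* $(T,\zeta,C)\to(0,\zeta,C_0)$.

These relations have programs of polynomial width. A program remembers $t$ and $\zeta'_{t+1}$, and checks the machine step cell by cell.

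Suppose that the input is a member. Let $C(\zeta_1\cdots\zeta_t)$ be the configuration that a fixed winning strategy reaches on these coins. Put $\Omega=\{0,\dots,T\}\times\{0,1\}^T$ and $\xi(t,\zeta)=(t,\zeta,C(\zeta_1\cdots\zeta_t))$. Define

$$\tau_h(t,\zeta)=(t+1,\zeta')\ \text{ for }t<T,\qquad\tau_h(T,\zeta)=(0,\zeta).\tag{6}$$

These maps are permutations, so the system is balanced. The map $\xi$ is injective.

Suppose that the input is not a member. For $x=(t,\zeta,C)$, let $v(x)$ be the largest probability of acceptance from $C$ with $T-t$ steps left. Put

$$\delta=\frac1{2T+2},\qquad\phi(x)=v(x)-\delta t.\tag{7}$$

For $t<T$, let $\phi_h(x)$ be the largest value of $\phi$ at an $S_h$-successor of $x$. The two values of $h$ give the two coins, so $\frac12(\phi_0(x)+\phi_1(x))=\phi(x)-\delta$. For $t=T$, let $\phi_h(x)=\phi(x)-\delta$. If $x$ has a reset, this equals $1/2$, which is at least $\phi(0,\zeta,C_0)$. On strings that encode no triple, put $\phi=0$ and $\phi_h=-\delta$. The system is therefore $\delta$-draining.

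By Lemma 7, the optimum of $G(S,\delta,\kappa)$ is $K^2$ in the first case and at most $66\kappa^2K/\delta^2$ in the second. The ratio is at least $\sqrt m/(l\log K)^{c_0}$, for a constant $c_0$ that depends only on the language. Choose the least $\kappa$ with $K\ge l^{c_0/\epsilon}$. Increasing $\kappa$ by one takes $K$ to at most $K^4$, so $K$ is polynomial in $l$. For large $l$ we have $(l\log K)^{c_0}<K^{2\epsilon}\le m^\epsilon$. ■

### B. The Exact Problem

*Theorem 2:* Deciding whether $\mathrm{OPT}\ge16$ is EXP-complete for directed networks with four commodities and capacities in $\{1,4,16\}$.

*Proof:* Lemma 1 gives membership in EXP. For hardness, take the game machine of a language in EXP, with $T+1$ a power of two. Words now encode triples $(t,\beta,C)$, where $t$ is written in binary and $\beta$ is one bit.

For $t<T$, the relation $S_h$ has the steps $(t,\beta,C)\to(t+1,\beta',C')$, where $C'$ is a permitted successor of $C$ on coin $\beta\oplus h$. For accepting $C$ it has the resets $(T,\beta,C)\to(0,\beta',C_0)$. In both cases $\beta'$ is arbitrary. A binary increment can be checked bit by bit, so these relations have programs of polynomial size.

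Build the comparison network with $\mathbb F=GF(4)$ and $\kappa=1$, so that $K=4$. Define $R_r$ by (5) with $J=1$ and $\sigma_1(r)=r$.

If the prover has a winning strategy, use the set $\Omega$ and the permutations (6) with

$$\xi(t,\zeta)=(t,\zeta_{t+1},C(\zeta_1\cdots\zeta_t)),\qquad\zeta_{T+1}=0.$$

The system is balanced, and the proof of Lemma 7(a) gives a plan of value 16.

Conversely, take a plan of value 16. By Lemma 3 all its pairs are regular. The restricted classes of either direction partition the list. They have at most four members each and reserve at most 4 in total. Since $16\le\sum_Q|Q|\,b(Q)$, every such class contains all four commodities. By Lemma 4, its members have a common word for its direction.

Let $X$ be the nonempty set of words spelled by the plan in the single pass. Fix $h$. If $x\in X$ is a first word, the member of commodity $(h,+)$ in its class supplies an $S_h$-successor of $x$ in $X$. If $x$ is a second word, the member of commodity $(h,-)$ does so. Thus every word of $X$ has an $S_h$-successor in $X$ for both values of $h$.

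Following successors, we reach a word $(0,\beta,C_0)\in X$. The prover starts there. At a word with bit $\beta$, it answers the coin $h'$ by moving to an $S_{h'\oplus\beta}$-successor in $X$. After $T$ steps it is at a word $(T,\beta,C)\in X$. This word has a successor, so $C$ is accepting. The strategy wins for all coins. ■

By the time hierarchy theorem, this problem is not in P.

Theorems 1 and 2 extend to SMCF. Give every commodity demand $K$. Lemma 5 routes the fraction $\lambda=1$ of all demands, and $\lambda\le\mathrm{OPT}/K^2$ always holds. They extend to MC-SMCF by taking unit costs and the bound $\sum_ec(e)$.

### C. Approximation in Polynomial Space

The class PSPACE in Theorem 1 cannot be enlarged.

*Theorem 3:* Given $F>0$ and $0<\epsilon<1$, the cases $\mathrm{OPT}\ge F$ and $\mathrm{OPT}<(1-\epsilon)F$ can be distinguished in space polynomial in the input length and $1/\epsilon$.

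*Proof:* Put $\gamma=\epsilon/10$. A class has at most $m$ members, so the pairs that use $e$ weigh at most $mc(e)$. Delete all edges with $c(e)<\gamma F/m^2$. This lowers OPT by at most $\gamma F$. If no pair remains, we are in the second case.

For a distribution $w$ on the remaining pairs, let $\Phi(w)$ be the least factor by which the capacities must be multiplied to make $Fw$ feasible in (1). Its minimum $\Phi^*$ is at most $1+2\gamma$ in the first case and exceeds $1+10\gamma$ in the second. By duality, $\Phi(w)$ is the maximum of $\langle g,w\rangle$ over the vectors

$$g(P)=F\,\big(\mathbf 1[e\in p]+y(P)\big)/c(e).$$

Here $e$ is an edge, and $y\ge0$ is supported on the pairs with $e\in q$ and sums to at most 1 on every set $Q$ that (1) allows at $e$. The entries of $g$ lie in $[0,\rho]$, where $\rho=m^2/\gamma$.

For each $e$, finding the best $y$ is a packing linear program of exponential size $U$. Such programs can be approximated within $1+\gamma$ in parallel time $\mathrm{poly}(\log U,1/\gamma)$ with $\mathrm{poly}(U)$ processors [19], and hence in polynomial space. Rounding down to multiples of $\gamma$, we obtain a response $g$ with

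$$\langle g,w\rangle\ge\Phi(w)/(1+\gamma)-\gamma,\qquad\langle g,w'\rangle\le\Phi(w')\ \text{ for all }w'.$$

Run the multiplicative weights method on the pairs, with these responses as costs. After $O(\rho^2\gamma^{-2}\log U)$ rounds, its average cost exceeds that of any fixed distribution by at most $\gamma$ [20]. The average is therefore at most $1+3\gamma$ in the first case. In the second case, every round costs more than $(1+10\gamma)/(1+\gamma)-\gamma\ge1+7\gamma$.

There are polynomially many rounds, and all weights have polynomially many bits. Each round takes polynomial space given access to the earlier rounds. Recomputing their bits on demand gives polynomial space overall. ■

## VI. Limited Sets of Path Pairs

### A. The Lower Bound

The next result needs no complexity assumption. It applies to every method of choosing the list, the partitions and the flows.

*Theorem 4:* For infinitely many $K$ and every integer $T\ge4\log_2K$, there is a directed network with $K^2\le m\le K^2T^{O(1)}$ and $\mathrm{OPT}=K^2$ in which every plan with at most $2^{T/2}$ distinct path pairs has value $O(KT^4)$.

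*Proof:* Take the system from the proof of Theorem 1 for a machine with a single, accepting configuration. Its words are the pairs $(t,\zeta)$, and it is balanced. Use $G(S,\delta,\kappa)$ with $\delta=1/(2T+2)$ and $\kappa$ large. Its size is as claimed, and $\mathrm{OPT}=K^2$ by Lemma 7(a).

Consider a plan with at most $2^{T/2}$ distinct pairs. Let $Z$ be the set of strings $\zeta$ for which it uses a reset. Each pair uses at most $NJ=O(T^9)$ steps, so $|Z|\le2^{T-1}$ when $K$ is large.

Delete from $S$ the resets with $\zeta\notin Z$. Among the strings with prefix $\zeta_1\cdots\zeta_t$, let $v(t,\zeta)$ be the fraction that lie in $Z$. For $t<T$, this is the average of $v$ over the two successors. Every remaining reset goes from $v=1$ to $v\le1/2$. Hence (7), with $\phi_0$ and $\phi_1$ defined as there, shows that the smaller system is $\delta$-draining. It contains all steps used by the plan. Lemma 7(b) bounds the value by $66\kappa^2(2T+2)^2K=O(KT^4)$. ■

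The loss is at least $\sqrt m/T^{O(1)}$. With $T=(\log_2K)^2$, every list of polynomial length loses $\sqrt m/\mathrm{polylog}\,m$. With $T$ a sufficiently small power of $K$, every list of length $2^{m^\gamma}$ loses $m^{1/2-\epsilon}$, for some $\gamma=\gamma(\epsilon)>0$.

### B. The Upper Bound

*Theorem 5:* Every network has a plan of value at least $\mathrm{OPT}/(4\sqrt m)$ with at most $2m^2$ entries, all of equal weight.

*Proof:* Assume that some path pair exists. Consider the linear program of the pooled rule, which maximizes $\sum_Pw(P)$ subject to

$$\forall e,f:\quad\sum_{P:\,e\in p}w(P)+\sum_{P:\,f\in p,\ e\in q}w(P)\le c(e).$$

Every plan satisfies these constraints, because a class has at most one primary through $f$. So the optimum $F$ is at least OPT. A basic optimal solution uses at most $m^2$ pairs. Put $u=F/(2m^2)$, and replace each pair by $\lfloor w(P)/u\rfloor$ copies of weight $u$. This leaves at most $2m^2$ entries, of total weight at least $F/2$.

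Fix $e$, and let $\nu$ be the largest number of entries of $\Psi_e$ whose primaries contain a common edge. At most $\nu\sqrt m$ entries of $\Psi_e$ have primaries longer than $\sqrt m$. Give them singleton classes. The primary of any other entry meets those of at most $(\nu-1)\sqrt m$ others, so greedy coloring places the remaining entries in at most $\nu\sqrt m$ classes.

The edge now reserves at most $2\sqrt m\,\nu u$, while the pooled constraints leave room for $\nu u$. Dividing all weights by $2\sqrt m$ gives the plan. ■

The list and partitions of this plan form a short certificate. Distinguishing $\mathrm{OPT}\ge F$ from $\mathrm{OPT}<F/(4\sqrt m)$ is therefore in NP. So the exponent $1/2$ in Theorem 1 is also optimal, unless NP = PSPACE.

## VII. Integrality

A plan is *integral* if all its weights are integers. For ordinary multicommodity flow, capacities logarithmic in the size of the network make the integrality gap small. Section VII of [1] applies this principle to the class rule.

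*Corollary 1:* For every $0<\epsilon<1/2$ there is $\gamma>0$ such that infinitely many directed networks have integer capacities at least $2^{m^\gamma}$ and no integral plan of value more than $\mathrm{OPT}/m^{1/2-\epsilon}$. Conversely, if all capacities are at least $4m^{5/2}$, some integral plan has value at least $\mathrm{OPT}/(8\sqrt m)$.

*Proof:* In Theorem 4, let $T$ be a small power of $K$, and multiply all capacities by $\theta=\lfloor2^{T/2}/K^2\rfloor$. The optimum becomes $\theta K^2\le2^{T/2}$, so an integral plan has at most $2^{T/2}$ entries. Dividing its weights by $\theta$ and applying Theorem 4 bounds its value by $O(\theta KT^4)$.

For the converse, if any pair exists then OPT is at least the minimum capacity. The common weight in Theorem 5 is then $F/(4m^{5/2})\ge1$. Rounding it down loses at most a factor of two. ■

The fractional optimum here is attained by $\mathcal P_{SMMF}$ on the list of Lemma 5. Thus, for general lists, the capacity condition of [1, Theorem 6] cannot give an integral flow within a constant factor of that linear program. Our list has superpolynomial length, so the corollary does not address lists with a constant number of pairs per commodity.

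## VIII. Conclusions

Under the class rule, allowing all paths makes fractional survivable flow in directed networks EXP-complete to solve and PSPACE-hard to approximate within $m^{1/2-\epsilon}$. Limiting the paths to a polynomial list costs a factor $\sqrt m$ in the worst case, up to polylogarithmic factors, even when the list is chosen optimally.

Our lower bounds use directed edges and do not cover undirected networks. Theorem 5 proves that a good short list exists, but gives no polynomial time method for finding it.
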